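\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fin}{\hfill\rule{0.25cm}{0.25cm}\par\medskip}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{dem}{\noindent{\bf Proof. }}{\fin}

\begin{document}
\title{\bf Dating a change with forward and backward estimates\\ in causal time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1cm}

\noindent\textbf{Abstract}: Kengne's test of parameter constancy uses the larger of two statistics,
which compare the full-sample estimator with the estimators computed before and after a moving time
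$k$. We ask whether the time at which this statistic peaks is the time of the change. The answer is
yes for autoregressions that are linear in their coefficients, including AR($p$) models with unknown
variance: the error is $O_P(1)$, whatever the size, direction and relative position of the change.
Yet each of the two statistics, taken alone, gives an inconsistent date in the AR(1) model, as do
the split-sample statistics of later works. In fact the maximum is the only monotone homogeneous
combination of the two that dates every AR(1) change. We also show that the property does not extend
to ARCH(1) models or to two changes.

\section{Introduction}
When a test rejects the constancy of a parameter, it is customary to date the change by the peak of
the test statistic. This is justified for a CUSUM of a fixed function of the data, see for instance
Kokoszka and Leipus \cite{KL}. Criteria designed for estimation give a date with a bounded error:
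see Bai \cite{Bai} for least squares, and Bardet {\it et al.} \cite{BKW} for the quasi-likelihood of
causal models.

Less is known for tests that compare estimators. Ploberger {\it et al.} \cite{PKK} and Lee
{\it et al.} \cite{Lee} compare the estimator on the first $k$ observations with the full-sample
one. Doukhan and Kengne \cite{DoK} and Diop and Kengne \cite{DK1} compare it with the estimator on
the last $n-k$ observations. The peak is proposed as an estimator of the break in \cite{DK1,DK2}, on
the basis of simulations. The difficulty is that an estimator computed across a change is not linear
in the proportions of the two regimes. For $U$-statistics, Dehling {\it et al.} \cite{DVWW} prove
that the peak is consistent under a restriction on this nonlinearity. Dehling, Vogel and Wendler
\cite{DVW}, which is the work closest to ours, show that both kinds of comparison can fail without
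such a restriction. Li \cite[Appendix C]{Li} gives a regression design on six points for which a
scan statistic peaks at the wrong place.

Kengne \cite{Ken} considers the causal models
\begin{equation}\label{class}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots)
\end{equation}
and a statistic with two unusual features. It is the maximum of a forward and a backward comparison,
and its weight matrix is re-estimated on both sides of each candidate date. He introduces both
features in order to prove that the power tends to one. He also observes on simulated paths that the
statistic rises near the change, and suggests using it in the ICSS algorithm of Incl\'an and Tiao
\cite{IT}. This leads to a question that does not seem to have been studied:
\begin{center}\it Is the peak of Kengne's statistic at the change?\end{center}

We show that it is, when $f_\theta$ is linear in its coefficients and $M_\theta$ does not depend on
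the past. In contrast with \cite{DVWW,DVW}, the nonlinearity is not restricted: the information
matrices of the two regimes may be arbitrarily different. The proof uses both features of the
statistic. The weight matrix is largest at the true date, and in the metric that it defines there,
the chord slopes of the curve of pseudo-true parameters obey a maximum principle. Hence whenever one
of the two statistics peaks at a wrong place, the other has a higher peak at the right place. No
other monotone homogeneous combination of the two has this property.

Section 2 describes the models and the estimators. The results are stated in Section 3 and
illustrated numerically in Section 4. Section 5 contains the proofs.

\section{Assumptions and estimators of the date}
\subsection{Assumptions on the class of models}
We write $\|u\|_A^2=u'Au$, and $A\preceq B$ if $B-A$ is positive semi-definite. Let
$(\xi_t)_{t\in\Z}$ be iid with $\E\xi_0=0$, $\E\xi_0^2=1$ and $\kappa:=\E\xi_0^4\in(1,\infty)$.
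Except in Theorem \ref{theo3}(i), we work in the subclass of (\ref{class}) given by
\begin{equation}\label{model}
X_t=\phi'Z_t+\sigma\xi_t,\qquad Z_t=z(X_{t-1},X_{t-2},\ldots)\in\R^p,\qquad\sigma>0,
\end{equation}
where the function $z$ is known.\medskip

\noindent{\bf Assumption L:} $\|z(x)-z(y)\|\le\sum_{k\ge1}a_k|x_k-y_k|$, with
$\sum_k ka_k<\infty$.\medskip

\noindent{\bf Assumption S$(\phi,\sigma)$:} Either (\ref{model}) is a causal AR model of finite
order, with or without intercept, or $|\phi'z(x)-\phi'z(y)|\le\sum_{k\ge1}b_k|x_k-y_k|$ with
$\sum_kb_k<1$ and $\sum_kkb_k<\infty$. In both cases there is a causal, stationary and ergodic
solution with a finite fourth moment (see \cite{BW}). We require its matrix $\E[Z_0Z_0']$ to be
invertible.\medskip

Fix $0=\tau_0<\tau_1<\cdots<\tau_K=1$ and put $t_j=[n\tau_j]$. Let $(\phi_j,\sigma_j)$,
$1\le j\le K$, satisfy Assumption {\bf S}. Denote by $(X_{t,j},Z_{t,j})$ the corresponding
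stationary solutions, driven by the same innovations, and put $\Gamma_j=\E[Z_{0,j}Z_{0,j}']$. The
observed process equals $X_{t,1}$ for $t\le t_1$, and follows (\ref{model}) with parameter
$(\phi_j,\sigma_j)$ for $t_{j-1}<t\le t_j$. As in \cite{Ken}, it is not stationary after the first
change.

We treat two choices of the tested parameter. Put $\widehat Z_t=z(X_{t-1},\ldots,X_1,0,\ldots)$.
\begin{itemize}
\item[]{\bf Case I:} $\theta=\phi$ and $\widehat q_t(\theta)=(X_t-\phi'\widehat Z_t)^2$. The
variance is a nuisance parameter, and it may change with $\phi$.
\item[]{\bf Case II:} $\theta=(\phi',\sigma^2)'$ and
$\widehat q_t(\theta)=(X_t-\phi'\widehat Z_t)^2/\sigma^2+\log\sigma^2$. Here we also assume that
$\E\xi_0^3=0$, or that $\E Z_{0,j}=0$ for every $j$.
\end{itemize}
The value of $\theta$ in regime $j$ is $\theta_j$, and $\theta_j\ne\theta_{j+1}$.

\subsection{Examples}
\begin{enumerate}
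\item AR($p$) models. The whole causal region is allowed. Without intercept the regressors are
centered, so Case II puts no condition on $\E\xi_0^3$.
\item AR($\infty$) models with coefficients $\sum_{i=1}^p\phi^{(i)}g_{ik}$, $k\ge1$. It suffices
that the known sequences $(g_{ik})_k$ be linearly independent, that $\sum_kk|g_{ik}|<\infty$, and
that $\sum_k|\sum_i\phi^{(i)}g_{ik}|<1$.
\item Threshold models, such as $z(x)=(x_1^+,x_1^-)'$ with both coefficients in $(-1,1)$ and
Gaussian innovations.
\end{enumerate}

\subsection{Estimators of the date}
For $T\subset\{1,\ldots,n\}$, let $\widehat\theta_n(T)$ minimize $\sum_{t\in T}\widehat q_t(\theta)$.
In model (\ref{model}) we impose no constraint, so this is the least squares estimator, together with
the residual mean square in Case II. Let $\widehat F_n(T)$ and $\widehat G_n(T)$ be the averages over
$T$ of $\partial^2\widehat q_t/\partial\theta\partial\theta'$ and of
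$(\partial\widehat q_t/\partial\theta)(\partial\widehat q_t/\partial\theta)'$, evaluated at
$\widehat\theta_n(T)$. Put $\widehat S_n(T)=\widehat F_n(T)\widehat G_n(T)^{-1}\widehat F_n(T)$, or
$0$ if this is not defined.

Let $T_k=\{1,\ldots,k\}$, $\overline T_k=\{k+1,\ldots,n\}$ and $\Pi_n=[v_n,n-v_n]\cap\N$, where
$v_n\to\infty$ and $v_n/n\to0$. The statistics of \cite{Ken} are
\begin{gather*}
\widehat Q^{(1)}_{n,k}=\frac{k^2}{n}\big\|\widehat\theta_n(T_k)-\widehat\theta_n(T_n)\big\|^2_{\widehat\Sigma_{n,k}},
\qquad
\widehat Q^{(2)}_{n,k}=\frac{(n-k)^2}{n}\big\|\widehat\theta_n(\overline T_k)-\widehat\theta_n(T_n)\big\|^2_{\widehat\Sigma_{n,k}},\\
\text{where}\quad
\widehat\Sigma_{n,k}=\frac kn\,\widehat S_n(T_k)+\frac{n-k}{n}\,\widehat S_n(\overline T_k).
\end{gather*}
Put $\widehat Q_{n,k}=\max(\widehat Q^{(1)}_{n,k},\widehat Q^{(2)}_{n,k})$, so that the test statistic
is $\max_{k\in\Pi_n}\widehat Q_{n,k}$. We denote by $\widehat k_n$, $\widehat k_n^{(1)}$ and
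$\widehat k_n^{(2)}$ any maximizers over $\Pi_n$ of $\widehat Q_{n,k}$, $\widehat Q^{(1)}_{n,k}$ and
$\widehat Q^{(2)}_{n,k}$.

We say that an estimator $\widetilde k_n$ {\it misses} $\tau$ if
$P(|\widetilde k_n/n-\tau|>\delta)\to1$ for some $\delta>0$.

\section{Asymptotic results}
When $K=2$ we write $\tau=\tau_1$ and $k^*=[n\tau]$.

\subsection{The peak under one change}
\begin{Theo}\label{theo1}
Under the assumptions of Section 2.1 with $K=2$, in Case I or Case II, the following hold.
\begin{enumerate}
\item[(i)] There is a continuous function $Q$ on $[0,1]$ such that
$\max_{k\in\Pi_n}|\widehat Q_{n,k}/n-Q(k/n)|=o_P(1)$. It satisfies $Q(\tau)>0$ and
\begin{equation}\label{tent}
Q(s)\le Q(\tau)\,\min\Big(\frac s\tau,\frac{1-s}{1-\tau}\Big)^2\qquad\text{for all }s\in[0,1].
\end{equation}
\item[(ii)] $\widehat k_n-k^*=O_P(1)$.
\item[(iii)] $(k^*-\widehat k_n^{(1)})^+=O_P(1)$ and $(\widehat k_n^{(2)}-k^*)^+=O_P(1)$.
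\end{enumerate}
\end{Theo}
The right-hand side of (\ref{tent}) is the profile of the squared CUSUM under a shift in the mean. So
the peak is always at least as sharp as in that linear problem. By (iii), the two individual peaks
bracket the change up to a bounded error. By (ii), the change lies under the higher one.

\begin{rem}
1) The theorem also holds for the estimator constrained to a compact set $\Theta$, if the interior of
$\Theta$ contains the curve $m([0,1])$ defined in (\ref{curve}). Indeed, the proof of Lemma
\ref{lem3} then shows that, with probability tending to one, the constraint is inactive for all
$k\in\Pi_n$.\\
2) The proof of (\ref{tent}) uses no relation between $\Gamma_j$ and $\theta_j$. It therefore applies
as well to a regression whose regressors change their distribution at the break.
\end{rem}

With several changes, the last stage of the ICSS algorithm re-estimates each date on the stretch
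between its two neighbours. The next result justifies this step.

\begin{cor}\label{cor1}
Let $K\ge2$ and $0<\varepsilon<\min_j(\tau_j-\tau_{j-1})$. Let
$0=\widetilde t_0<\widetilde t_1<\cdots<\widetilde t_K=n$ be estimators with
$\widetilde t_j/n\to\tau_j$ in probability. For $1\le j<K$, compute the statistic from the contrasts
$\widehat q_t$, $\widetilde t_{j-1}<t\le\widetilde t_{j+1}$, and maximize it over the dates at
distance at least $\varepsilon n$ from both ends. Then the maximizer is $t_j+O_P(1)$.
\end{cor}

\subsection{The maximum cannot be replaced}
Call a {\it rule} any continuous function $\Phi:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in
each variable, is homogeneous of degree one, and satisfies $\Phi(1,1)=1$. Each coordinate, the
minimum and every weighted power mean are rules.

\begin{Theo}\label{theo2}
Consider the Gaussian AR(1) model with $\sigma_1=\sigma_2=1$, in Case I. If $\Phi$ is a rule other
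than the maximum, there is a nonempty open set of triples $(\phi_1,\phi_2,\tau)$ for which the
maximizer of $\Phi(\widehat Q^{(1)}_{n,k},\widehat Q^{(2)}_{n,k})$ over $\Pi_n$ misses $\tau$.
\end{Theo}

For the statistics of \cite{Lee} and \cite{DK1}, the error can be computed. Their weight matrices do
not depend on $k$, and so play no role when $\theta$ is a scalar.

\begin{prop}\label{prop1}
Consider an AR(1) model with one change, in Case I. Suppose that $\lambda:=\Gamma_1/\Gamma_2>1$ and
put $u=\tau(\lambda-1)$. If $\widetilde k_n$ maximizes over $\Pi_n$ either
$$k\,|\widehat\theta_n(T_k)-\widehat\theta_n(T_n)|\qquad\text{or}\qquad
k(n-k)\,|\widehat\theta_n(T_k)-\widehat\theta_n(\overline T_k)|,$$
then
\begin{equation}\label{bias}
\widetilde k_n/n\ \longrightarrow\ \max\big(\tau,\ \sqrt{u^2+u}-u\big)\quad\text{in probability.}
\end{equation}
Hence $\widetilde k_n$ misses $\tau$ if and only if $\tau<(\lambda-1)/(2\lambda-1)$.

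Suppose instead that regime 1 is an episode of relative length $\tau<(\lambda-1)/(2\lambda-1)$,
preceded and followed by regime 2. Then the estimator of the two ends of the episode proposed in
\cite[Section 3]{DK2} is inconsistent.
\end{prop}

\subsection{Conditional heteroscedasticity and several changes}
Theorem \ref{theo1} extends neither to the whole class (\ref{class}) nor to $K=3$.

\begin{Theo}\label{theo3}
Let the innovations be standard Gaussian.
\begin{enumerate}
\item[(i)] Consider the ARCH(1) model $X_t=(\omega+\alpha X_{t-1}^2)^{1/2}\xi_t$, where
$\theta=(\omega,\alpha)'$ changes from $\theta_1=(1/5,\alpha^*)'$ to $\theta_2=(1,\alpha^*)'$ at
$[n\tau]$. Use the Gaussian quasi-likelihood on a compact set $\Theta\subset(0,\infty)\times(0,1)$
with $\theta_1$ and $\theta_2$ in its interior. If $\alpha^*>0$ is small enough, then for every such
$\Theta$ and all sufficiently small $\tau$, $\widehat k_n$ misses $\tau$.
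\item[(ii)] There is an AR(1) model with $K=3$, in Case I, for which $\widehat k_n$ misses both
$\tau_1$ and $\tau_2$.
\end{enumerate}
\end{Theo}
For volatility models, the quasi-likelihood estimator of \cite{BKW} therefore remains the safer way
to date a change.

\section{Some numerical results}
Table \ref{tab1} evaluates the limit (\ref{bias}) for $\sigma_1=\sigma_2$, so that
$\lambda=(1-\phi_2^2)/(1-\phi_1^2)$. Its entries are values of the formula, not simulations.

\begin{table}[htbp]\centering
\begin{tabular}{|l|cccccc|}\hline
True position $\tau$, also the limit of $\widehat k_n/n$&0.05&0.10&0.20&0.30&0.40&0.50\\ \hline\hline
Limit of $\widetilde k_n/n$ for $\phi:0.5\to0.3$&0.09&0.13&0.20&0.30&0.40&0.50\\
Limit of $\widetilde k_n/n$ for $\phi:0.9\to0.5$&0.26&0.32&0.38&0.41&0.42&0.50\\
Limit of $\widetilde k_n/n$ for $\phi:0.98\to0.5$&0.41&0.44&0.47&0.48&0.48&0.50\\ \hline
\end{tabular}
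\caption{\footnotesize Limiting position of the peak of the statistics in Proposition \ref{prop1}.}
\label{tab1}
\end{table}

The change from $0.9$ to $0.5$ is the one simulated in \cite{Ken}. If it occurs at $10\%$ of the
sample, the statistics of Proposition \ref{prop1} place it at $32\%$ in the limit. As
$\lambda\to\infty$, they place every change of the first half in the middle. In the AR(1) model the
defect never appears at $\tau=1/2$, which is the position used in the tables of \cite{Ken} and
\cite{DK1}.

\section{Proofs of the main results}
Let $\widehat W_t$ be the vector of all monomials of degree at most four in $(X_t,\widehat Z_t)$,
including the constant $1$. Define $W_{t,j}$ in the same way from $(X_{t,j},Z_{t,j})$, and put
$\mu_j=\E W_{0,j}$.

Write $e=X-\phi'Z$. Put $\psi=eZ$ in Case I, and $\psi=(eZ',e^2-\sigma^2)'$ in Case II. For a law of
$(X,Z)$ with vector of moments $\mu$, let $\theta(\mu)$ be the solution of $\E\psi=0$. At this
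solution define
$$V=\E[\psi\psi'],\qquad
J=-\E\frac{\partial\psi}{\partial\theta'}=
\begin{cases}\E[ZZ']&\text{in Case I,}\\ \diag(\E[ZZ'],1)&\text{in Case II,}\end{cases}
\qquad S(\mu)=JV^{-1}J.$$
The maps $\theta(\cdot)$ and $S(\cdot)$ are rational. We extend them to positive multiples of $\mu$
as homogeneous functions of degree zero.

The gradient of the contrast is $-B\psi$, where $B=2I$ in Case I and
$B=\diag(2\sigma^{-2}I,\sigma^{-4})$ in Case II. For an empirical law this gives $\widehat F_n=BJ$
and $\widehat G_n=BVB$. Hence $\widehat\theta_n(T)$ and $\widehat S_n(T)$ are the values of
$\theta(\cdot)$ and $S(\cdot)$ at $\sum_{t\in T}\widehat W_t$. Let $x_0$ denote the coordinate of $x$
that corresponds to the constant monomial, and define
$$\Psi_1(x,y)=x_0^2\|\theta(x)-\theta(x+y)\|^2_{x_0S(x)+y_0S(y)},\qquad\Psi_2(x,y)=\Psi_1(y,x).$$
Then, whenever the matrices involved are invertible,
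\begin{equation}\label{rep}
\widehat Q^{(i)}_{n,k}=n\,\Psi_i\Big(\frac1n\sum_{t\in T_k}\widehat W_t,\ \frac1n\sum_{t\in\overline T_k}\widehat W_t\Big).
\end{equation}
Let $\mu(s)=\mu_j$ on $(\tau_{j-1},\tau_j]$, $x(s)=\int_0^s\mu$ and $y(s)=\int_s^1\mu$. Put
$$Q^{(i)}(s)=\Psi_i(x(s),y(s)),\qquad Q=\max(Q^{(1)},Q^{(2)}),\qquad
\Sigma(s)=sS(x(s))+(1-s)S(y(s)),$$
with $Q^{(i)}(0)=Q^{(i)}(1)=0$.

\subsection{Some preliminary results}
Let $\psi_j,J_j,V_j,S_j$ be the above objects in regime $j$. In Case II, the condition on
$\E\xi_0^3$ or $\E Z_{0,j}$ gives
\begin{equation}\label{Sj}
V_j=\diag\big(\sigma_j^2\Gamma_j,\ (\kappa-1)\sigma_j^4\big),\qquad
S_j=\diag\Big(\frac{\Gamma_j}{\sigma_j^2},\ \frac1{(\kappa-1)\sigma_j^4}\Big).
\end{equation}
In Case I only the first blocks are present. Our first lemma is a form of the classical information
inequality for estimating functions (Godambe \cite{God}).

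\begin{lem}\label{lem1}
Let $\mu=\sum_jw_j\mu_j$ be a convex combination. Then $V$ is invertible at $\mu$, and
$S(\mu)\preceq\sum_jw_jS_j$.
\end{lem}
\begin{dem}
Let $\phi$ be the coefficient part of $\theta(\mu)$, and put $\delta_j=\phi_j-\phi$. The normal
equations read $\sum_jw_j\Gamma_j\delta_j=0$. In regime $j$ we have $e=\sigma_j\xi+\delta_j'Z$, with
$\xi$ independent of $Z$. Therefore $\psi-\E[\psi\mid Z]=L_j\psi_j$ in that regime, where
$$L_j=I\ \text{ in Case I},\qquad
L_j=\begin{pmatrix}I&0\\2\delta_j'&1\end{pmatrix}\ \text{ in Case II}.$$
It follows that $V\succeq\sum_jw_jL_jV_jL_j'$, which is positive definite. The normal equations give
$J=\sum_jw_jL_jJ_j$. Thus, for any vector $u$,
$$u'S(\mu)u=\sup_v\,(2v'Ju-v'Vv)
\le\sum_jw_j\sup_v\big(2v'L_jJ_ju-v'L_jV_jL_j'v\big)=\sum_jw_j\,u'S_ju.$$
\end{dem}

Now let $K=2$. Define the curve of pseudo-true parameters and its chord slopes by
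\begin{equation}\label{curve}
m(w)=\theta\big(w\mu_1+(1-w)\mu_2\big),\qquad c(w)=\frac{m(w)-m(\tau)}{w-\tau},\qquad0\le w\le1,
\end{equation}
where $c(\tau)$ is defined by continuity. Put $\Sigma^*=\Sigma(\tau)=\tau S_1+(1-\tau)S_2$. The next
lemma is the main step.

\begin{lem}\label{lem2}
For every $w\in[0,1]$,
$$0<\|c(w)\|_{\Sigma^*}\le\max\big(\|c(0)\|_{\Sigma^*},\|c(1)\|_{\Sigma^*}\big).$$
\end{lem}
\begin{dem}
We treat Case II; for Case I, omit the variance coordinate. The norms do not change when $Z$ is
multiplied by an invertible matrix. So we may assume that $\Gamma_2=I$ and
$\Gamma_1=\diag(\lambda_1,\ldots,\lambda_p)$, with $\lambda_i>0$. Put $\Delta=\phi_1-\phi_2$ and
$$D_i(w)=1-w+w\lambda_i,\qquad r_i(w)=\frac{w\lambda_i}{D_i(w)}\in[0,1],\qquad
\nu_i=\frac{\Delta_i^2\lambda_i}{D_i(\tau)}.$$
The $i$th coefficient of $m(w)$ is that of $\phi_2$ plus $\Delta_ir_i(w)$. The variance coordinate of
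$m(w)$ is
$$w\sigma_1^2+(1-w)\sigma_2^2+\sum_i\Delta_i^2\,\frac{\lambda_iw(1-w)}{D_i(w)}.$$
Taking difference quotients, we find that the coordinates of $c(w)$ are
\begin{equation}\label{chord}
c_i(w)=\frac{\Delta_i\lambda_i}{D_i(w)D_i(\tau)}\quad(i\le p),\qquad
c_{p+1}(w)=\sigma_1^2-\sigma_2^2+\sum_i\nu_i\big(1-\tau-r_i(w)\big).
\end{equation}
If $\Delta=0$, then $c$ is a nonzero constant and the lemma holds. Assume $\Delta\ne0$, so that
$c(w)\neq0$. By (\ref{Sj}),
$$\|c(w)\|^2_{\Sigma^*}=A(w)+\gamma\,c_{p+1}(w)^2,$$
where $\gamma>0$ does not depend on $w$, and
$$A(w)=\sum_i\nu_i\,\rho(\lambda_i)\frac{\lambda_i}{D_i(w)^2},\qquad
\rho(\lambda)=\frac{\tau\lambda\sigma_1^{-2}+(1-\tau)\sigma_2^{-2}}{\tau\lambda+1-\tau}.$$
We bound both terms by the same convex combination of their values at $0$ and $1$. Fix $w$, write
$r_i=r_i(w)$, and put $\overline r=\sum_i\nu_ir_i/\sum_i\nu_i\in[0,1]$.

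Since $r_i(0)=0$ and $r_i(1)=1$, (\ref{chord}) gives
$c_{p+1}(w)=(1-\overline r)c_{p+1}(0)+\overline r\,c_{p+1}(1)$. Hence
\begin{equation}\label{var}
c_{p+1}(w)^2\le(1-\overline r)\,c_{p+1}(0)^2+\overline r\,c_{p+1}(1)^2.
\end{equation}
Next, $1/D_i(w)=(1-r_i)+r_i/\lambda_i$. By convexity of the square,
$$A(w)\le\sum_i\nu_i(1-r_i)\,\lambda_i\rho(\lambda_i)+\sum_i\nu_i\,r_i\,\frac{\rho(\lambda_i)}{\lambda_i}.$$
The derivative of $\log\rho$ with respect to $\log\lambda$ is a difference of two numbers in $(0,1)$.
So $\lambda\rho(\lambda)$ is increasing and $\rho(\lambda)/\lambda$ is decreasing, while $r_i$ is a
nondecreasing function of $\lambda_i$. In each of the two sums, the factors that multiply $\nu_i$ are
therefore oppositely ordered. Chebyshev's sum inequality with weights $\nu_i$ yields
\begin{equation}\label{coef}
A(w)\le(1-\overline r)\sum_i\nu_i\lambda_i\rho(\lambda_i)
+\overline r\sum_i\nu_i\frac{\rho(\lambda_i)}{\lambda_i}=(1-\overline r)A(0)+\overline rA(1).
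\end{equation}
By (\ref{var}) and (\ref{coef}),
$\|c(w)\|_{\Sigma^*}^2\le(1-\overline r)\|c(0)\|_{\Sigma^*}^2+\overline r\|c(1)\|_{\Sigma^*}^2$.
\end{dem}

The next two lemmas pass from the limiting curves to the data. Their arguments are of a standard kind
(compare \cite{Bai,BKW}).

\begin{lem}\label{lem3}
Let $K\ge2$. For every $j$ and every $\eta>0$,
\begin{equation}\label{erg}
\lim_{N\to\infty}\limsup_{n\to\infty}P\Big(\max_{N\le h\le t_j-t_{j-1}}
\Big\|\frac1h\sum_{t=t_{j-1}+1}^{t_{j-1}+h}\widehat W_t-\mu_j\Big\|>\eta\Big)=0,
\end{equation}
and the same holds for the sums over $t_j-h<t\le t_j$. Moreover, for $i=1,2$, the function $Q^{(i)}$
is continuous and $\max_{k\in\Pi_n}|\widehat Q^{(i)}_{n,k}/n-Q^{(i)}(k/n)|=o_P(1)$.
\end{lem}
\begin{dem}
Below, $C$ does not depend on $n$, $\|\cdot\|_4$ is the $L^4$ norm, and $\sum_t$ runs over
$t_{j-1}<t\le t_j$. Suppose that $\sup_{t\le t_{j-1}}\|X_t\|_4\le C$, which is true for $j=1$. Put
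$d_t=\|X_t-X_{t,j}\|_4$. For a causal AR model, $d_t$ decays geometrically in $t-t_{j-1}$ within
regime $j$. In the contracting case, $d_t\le\sum_kb_kd_{t-k}$ within regime $j$, whence
$$\sum_td_t\le\Big(\sum_kb_k\Big)\sum_td_t+C\sum_kkb_k.$$
In both cases $\sum_td_t\le C$. In particular $\sup_{t\le t_j}\|X_t\|_4\le C$, so by induction these
bounds hold for every $j$. Assumption {\bf L} gives
$$\|\widehat Z_t-Z_{t,j}\|_4\le\sum_{k<t-t_{j-1}}a_kd_{t-k}+C\sum_{k\ge t-t_{j-1}}a_k,$$
and the sum of the right-hand side over $t$ is bounded. By H\"older's inequality,
$\sum_t\E\|\widehat W_t-W_{t,j}\|\le C$. Replacing $\widehat W_t$ by $W_{t,j}$ thus changes all
partial sums by $O_P(1)$. Now (\ref{erg}) and its backward version follow from stationarity and the
ergodic theorem.

It follows that $\max_{k\le n}\|n^{-1}\sum_{t\in T_k}\widehat W_t-x(k/n)\|=o_P(1)$. Use also
(\ref{erg}) for $j=1$, its backward version for $j=K$, and $v_n\to\infty$. We obtain that the averages
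of $\widehat W_t$ over $T_k$ and $\overline T_k$ differ from $x(s)/s$ and $y(s)/(1-s)$, $s=k/n$, by
$o_P(1)$ uniformly in $k\in\Pi_n$. These points lie in the convex hull of the $\mu_j$. By Lemma
\ref{lem1}, $\theta(\cdot)$ and $S(\cdot)$ are smooth on a neighbourhood of this compact set. The
last assertion follows from (\ref{rep}).
\end{dem}

\begin{lem}\label{lem4}
Let $K=2$, and suppose that the right derivative of $Q^{(i)}$ at $\tau$ is negative. Then, for
$\delta>0$ small enough,
$$\lim_{N\to\infty}\liminf_{n\to\infty}
P\big(\widehat Q^{(i)}_{n,k^*+h}<\widehat Q^{(i)}_{n,k^*}\ \text{ for all }N\le h\le\delta n\big)=1.$$
The same holds with $k^*-h$ in place of $k^*+h$ if the left derivative is positive.
\end{lem}
\begin{dem}
The function $\Psi_i$ is smooth near $(x(\tau),y(\tau))$. Put $g=\partial_x\Psi_i-\partial_y\Psi_i$.
The right derivative of $Q^{(i)}$ at $\tau$ is $g(x(\tau),y(\tau))'\mu_2$. Since it is negative,
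there is $\eta>0$ such that $g(x,y)'\mu<0$ whenever $(x,y)$ is within $\eta$ of $(x(\tau),y(\tau))$
and $\|\mu-\mu_2\|\le\eta$. By (\ref{rep}) and the mean value theorem,
$$\widehat Q^{(i)}_{n,k^*+h}-\widehat Q^{(i)}_{n,k^*}
=g(\widetilde x_h,\widetilde y_h)'\sum_{t=k^*+1}^{k^*+h}\widehat W_t,$$
where $(\widetilde x_h,\widetilde y_h)$ is within $C\delta+o_P(1)$ of $(x(\tau),y(\tau))$, uniformly
in $h\le\delta n$. Choose $\delta$ with $C\delta<\eta$ and apply (\ref{erg}) with $j=2$. On the left,
use the backward version of (\ref{erg}) with $j=1$.
\end{dem}

\subsection{Proof of Theorem \ref{theo1} and Corollary \ref{cor1}}
\noindent{\bf Proof of Theorem \ref{theo1}.}
(i) The convergence is in Lemma \ref{lem3}. For $s\ge\tau$, regime 1 has weight $\tau/s$ in $[0,s]$.
For $s\le\tau$, it has weight $(\tau-s)/(1-s)$ in $[s,1]$. By the definition of $c$,
\begin{align}
Q^{(1)}(s)&=\tau^2(1-s)^2\,\|c(\tau/s)\|^2_{\Sigma(s)},&
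Q^{(2)}(s)&=\tau^2(1-s)^2\,\|c(0)\|^2_{\Sigma(s)}&&(s\ge\tau),\label{right}\\
Q^{(1)}(s)&=s^2(1-\tau)^2\,\|c(1)\|^2_{\Sigma(s)},&
Q^{(2)}(s)&=s^2(1-\tau)^2\,\big\|c\big(\tfrac{\tau-s}{1-s}\big)\big\|^2_{\Sigma(s)}&&(s\le\tau).\label{left}
\end{align}
In particular $Q^{(1)}(\tau)$ and $Q^{(2)}(\tau)$ are positive by Lemma \ref{lem2}, and
$$Q(\tau)=\tau^2(1-\tau)^2\max\big(\|c(0)\|^2_{\Sigma^*},\|c(1)\|^2_{\Sigma^*}\big).$$
Lemma \ref{lem1}, applied to $[0,s]$ and to $[s,1]$, gives $\Sigma(s)\preceq\Sigma^*$. By Lemma
\ref{lem2}, each of the four squared norms in (\ref{right}) and (\ref{left}) is then at most
$Q(\tau)/(\tau(1-\tau))^2$. This proves (\ref{tent}).

(ii) Fix a small $\delta>0$. By (i), with probability tending to one,
$\widehat Q_{n,k}<\widehat Q_{n,k^*}$ for all $k\in\Pi_n$ with $|k-k^*|>\delta n$. Now consider
$|k-k^*|\le\delta n$ and $i\in\{1,2\}$.
\begin{itemize}
\item If $Q^{(i)}(\tau)<Q(\tau)$, Lemma \ref{lem3} shows that
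$\widehat Q^{(i)}_{n,k}<\widehat Q_{n,k^*}$ on this whole range, with probability tending to one.
\item If $Q^{(i)}(\tau)=Q(\tau)$, then by (\ref{tent}) the right derivative of $Q^{(i)}$ at $\tau$ is
at most $-2Q(\tau)/(1-\tau)$, and the left derivative is at least $2Q(\tau)/\tau$. By Lemma
\ref{lem4}, $\widehat Q^{(i)}_{n,k}<\widehat Q^{(i)}_{n,k^*}\le\widehat Q_{n,k^*}$ for all
$N\le|k-k^*|\le\delta n$, with probability arbitrarily close to one when $N$ and $n$ are large.
\end{itemize}
Hence $\lim_N\limsup_nP(|\widehat k_n-k^*|\ge N)=0$.

(iii) By (\ref{left}) and $\Sigma(s)\preceq\Sigma^*$, we have
$Q^{(1)}(s)\le(s/\tau)^2Q^{(1)}(\tau)$ for $s\le\tau$. Apply Lemmas \ref{lem3} and \ref{lem4} on the
left of $k^*$, as in (ii). For $\widehat k^{(2)}_n$, use (\ref{right}) on the right of $k^*$.\fin

\noindent{\bf Proof of Corollary \ref{cor1}.}
The functions $\Psi_i$ are homogeneous. Up to a factor that does not depend on $k$, the statistics
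are therefore given by (\ref{rep}), with sums over $(\widetilde t_{j-1},k]$ and
$(k,\widetilde t_{j+1}]$. The normalized partial sums converge uniformly in their endpoints, and both
segments have length at least $\varepsilon n$. So the statistics, divided by $n$, converge uniformly
to a multiple of the curves of the one-change problem on $[\tau_{j-1},\tau_{j+1}]$. Lemma \ref{lem4}
still holds, since it uses only the convergence of the partial sums and (\ref{erg}) at the
deterministic time $t_j$. The proof of Theorem \ref{theo1}(ii) then applies.\fin

\subsection{Proof of Theorem \ref{theo2}, Proposition \ref{prop1} and Theorem \ref{theo3}}
We use the following fact. If a criterion converges uniformly in probability to a continuous curve
that is not maximal at $\tau$, then its maximizer misses $\tau$.\medskip

\noindent{\bf Proof of Theorem \ref{theo2}.}
Monotonicity and homogeneity give $\Phi\le\max$. If $\Phi\ne\max$, then by homogeneity and continuity
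there is $\lambda>1$ such that $\Phi(\lambda^{-2},1)<1$ or $\Phi(1,\lambda^{-2})<1$. Reversing the
order of the regimes, and replacing $(s,\tau)$ by $(1-s,1-\tau)$, exchanges the curves $Q^{(1)}$ and
$Q^{(2)}$. So it suffices to treat the first case.

Take $\phi_2=0$ and $\phi_1=(1-1/\lambda)^{1/2}$, so that $\Gamma_1/\Gamma_2=\lambda$. By
(\ref{chord}), $c(w)=c(0)/D(w)$ with $D(w)=1-w+w\lambda$. By (\ref{right}), for $s\ge\tau$,
$$\frac{\Phi(Q^{(1)}(s),Q^{(2)}(s))}{\tau^2c(0)^2}=(1-s)^2\,\Sigma(s)\,\Phi\big(D(\tau/s)^{-2},1\big).$$
Since $S(\cdot)$ is bounded on the segment $[\mu_1,\mu_2]$, we have $\Sigma(s)=S_2+O(s)$ uniformly in
$\tau\le s$. As $\tau\to0$, the right-hand side tends to $S_2\Phi(\lambda^{-2},1)$ at $s=\tau$, and
to the larger number $S_2$ at $s=\sqrt\tau$. For small $\tau$, the limiting curve is thus strictly
higher at $\sqrt\tau$ than at $\tau$. This strict inequality persists in a neighbourhood of
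$(\phi_1,\phi_2,\tau)$.\fin

\noindent{\bf Proof of Proposition \ref{prop1}.}
By the proof of Lemma \ref{lem3}, the two criteria, divided by $n$ and $n^2$, converge uniformly. We
have $m(w)=\phi_2+\Delta w\lambda/D(w)$ and $D(\tau/s)=(s+u)/s$. On $[\tau,1]$, the two limits are
therefore positive multiples of
$$\varphi(s)=\frac{s(1-s)}{s+u}.$$
On $[0,\tau]$, they are positive multiples of $s$ and of $s/D\big(\frac{\tau-s}{1-s}\big)$. Both
functions are strictly increasing, because $\lambda>1$. The derivative of $\varphi$ has the sign of
$u-2us-s^2$. So each limit has a unique maximizer, given by (\ref{bias}). It exceeds $\tau$ if and
only if $u-2u\tau-\tau^2>0$, that is, $\tau(2\lambda-1)<\lambda-1$.

For a scalar parameter, the estimator of \cite{DK2} maximizes over $k_1<k_2$ the quantity
$$\frac{k_2-k_1}{n^2}\,\Big|(n-k_2+k_1)\,\widehat\theta_n(\{k_1+1,\ldots,k_2\})
-k_1\widehat\theta_n(T_{k_1})-(n-k_2)\,\widehat\theta_n(\overline T_{k_2})\Big|.$$
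This converges to a continuous function of $(k_1/n,k_2/n)$, uniformly on compact subsets of
$\{0<s_1<s_2<1\}$. On a window of relative length $s$ that contains the episode, the limit is
$s(1-s)|m(\tau/s)-m(0)|=|\Delta|\tau\lambda\,\varphi(s)$. Since $\varphi$ has a positive derivative
at $\tau$, a slightly longer window has a larger limit than the true one.\fin

\noindent{\bf Proof of Theorem \ref{theo3}.}
(i) Here we put $Z=(1,X_{t-1}^2)'$, and write $\E_j$ for the stationary expectation in regime $j$.
The contrast is $X_t^2/\theta'Z+\log\theta'Z$, with mean
$$\ell_j(\theta)=\E_j\big[\theta_j'Z/\theta'Z+\log\theta'Z\big].$$
The function $\ell_j$ is smooth and has the unique minimizer $\theta_j$. The matrix
$H=\nabla^2\ell_2(\theta_2)=\E_2[ZZ'/(\theta_2'Z)^2]$ is positive definite. Let $S_j$ be the matrix
$FG^{-1}F$ of regime $j$; then $S_2=H/2$.

{\it Expansion of the curve.} As $w\downarrow0$, the minimizers of $w\ell_1+(1-w)\ell_2$ over
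$\Theta$ tend to $\theta_2$. By the implicit function theorem, for small $w$ there is a single one,
$$m(w)=\theta_2+wm_1+w^2m_2+O(w^3).$$
Put $R=\theta_1'Z/\theta_2'Z$ and $U=m_1'Z/\theta_2'Z$. The terms of order $w$ and $w^2$ in the
first-order condition give
$$Hm_1=\E_1\Big[(R-1)\frac{Z}{\theta_2'Z}\Big],\qquad
m_1'Hm_2=\E_2U^2-\E_1[(2R-1)U^2]+2\,\E_2U^3.$$
Let $\alpha^*\to0$ and put $\epsilon=-4/5$. In every $L^r$, $X_{t-1}^2$ tends to
$(1+\epsilon)\xi_{t-1}^2$ in regime 1 and to $\xi_{t-1}^2$ in regime 2. Also $\theta_2'Z\ge1$, so we
may pass to the limit in these expectations. In the limit, $R=1+\epsilon$ and
$U=\epsilon+\frac12\epsilon^2(X_{t-1}^2-1)$. Since $\E(\xi_0^2-1)^2=2$ and $\E(\xi_0^2-1)^3=8$,
$$\E_2U^2=\epsilon^2+\tfrac12\epsilon^4,\qquad
\E_1U^2=\epsilon^2+\tfrac32\epsilon^4+\epsilon^5+\tfrac34\epsilon^6,\qquad
\E_2U^3=\epsilon^3+\tfrac32\epsilon^5+\epsilon^6.$$
Therefore $\|\theta_1-\theta_2\|_H^2\to\epsilon^2$, $\|m_1\|_H^2\to\epsilon^2+\frac12\epsilon^4$, and
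$$m_1'Hm_2\to-\epsilon^4\big(1+\epsilon+\tfrac34\epsilon^2+\tfrac32\epsilon^3\big)
=\tfrac{11}{125}\,\epsilon^4>0.$$
Fix $\alpha^*$ small, and then $\Theta$. We can choose $w_0>0$ small such that
\begin{equation}\label{fail}
\|m(w_0)-\theta_2\|_H/w_0>\|m_1\|_H>\|\theta_1-\theta_2\|_H.
\end{equation}

{\it Convergence of the statistic.} The vector $Z/\theta'Z$ is bounded uniformly on $\Theta$. So the
contrast, its Hessian and the outer product of its gradient are bounded by
$C(1+X_t^4+X_{t-1}^4)$, and so are their derivatives with respect to $(X_t^2,X_{t-1}^2)$. After the
change, the difference between $X_t^2$ and its stationary version is multiplied by
$\alpha^*\xi_t^2$ at each step. For small $\alpha^*$, it decays geometrically in $L^4$. By the uniform
ergodic theorem, the partial sums of these three functions, divided by $n$, converge in probability,
uniformly in $k$ and $\theta$.

Let $\tau<w_0$ be small. Then $\widehat\theta_n(T_n)\to m(\tau)$. Moreover, as $n\to\infty$ and then
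$\delta\to0$, the quantity $\max_{|k-k^*|\le\delta n}\widehat Q_{n,k}/n$ tends in probability to
$$Q(\tau)=\max\big(\tau^2\|\theta_1-m(\tau)\|^2_{\Sigma^*},\ (1-\tau)^2\|\theta_2-m(\tau)\|^2_{\Sigma^*}\big),
\qquad\Sigma^*=\tau S_1+(1-\tau)S_2.$$
Now take $s_0=\tau/w_0$ and $k=[ns_0]$. Since
$\widehat\Sigma_{n,k}\succeq\frac{n-k}n\widehat S_n(\overline T_k)$, we have
$$\widehat Q_{n,k}/n\ge Q_0+o_P(1),\qquad Q_0:=s_0^2(1-s_0)\|m(w_0)-m(\tau)\|^2_{S_2}.$$
As $\tau\to0$,
$$\frac{2Q(\tau)}{\tau^2}\to\max\big(\|\theta_1-\theta_2\|_H^2,\|m_1\|_H^2\big),\qquad
\frac{2Q_0}{\tau^2}\to\frac{\|m(w_0)-\theta_2\|_H^2}{w_0^2}.$$
By (\ref{fail}), $Q_0>Q(\tau)$ for all small $\tau$. Hence $\widehat k_n$ misses $\tau$.\medskip

(ii) Let $(\phi_j,\sigma_j^2)$ equal $(1/2,1)$, $(0,1)$ and $(\phi_3,2)$, with $\tau_1=\tau$ and
$\tau_2=1/2$. We first evaluate the curve $Q$ at $\phi_3=0$, where
$(\Gamma_1,\Gamma_2,\Gamma_3)=(4/3,1,2)$. Let $I(s)$ be the integral over $[0,s]$ of the step function
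equal to $\Gamma_j$ in regime $j$, and put $\beta=2\tau/3$. For $s\ge\tau$ we have
$\theta(x(s))=\beta/I(s)$ and $\theta(y(s))=0$. Thus
$$Q(s)=\beta^2\,\Sigma(s)\max\Big(\frac s{I(s)}-\frac s{I(1)},\ \frac{1-s}{I(1)}\Big)^2.$$
Let $\tau\to0$. Then $I(1)\to3/2$ and $\Sigma(1/2)\to1$. Both $\Sigma(\tau)$ and $\Sigma(\sqrt\tau)$
tend to $S(\mu_2+\mu_3)=(3/2)^2/(5/2)=9/10$. Hence
$$\frac{Q(\tau)}{\beta^2}\to\frac{81}{160},\qquad\frac{Q(1/2)}{\beta^2}\to\frac49,\qquad
\frac{Q(\sqrt\tau)}{\beta^2}\to\frac9{10}.$$
Fix $\tau$ so small that $Q(\sqrt\tau)>\max(Q(\tau),Q(1/2))$. By continuity, this inequality remains
true for $\phi_3\ne0$ close to $0$. By Lemma \ref{lem3}, $\widehat k_n$ then misses both changes.\fin

\begin{thebibliography}{99}\small
\bibitem{Bai} Bai, J. (1997). Estimation of a change point in multiple regression models.
{\it Rev. Econ. Statist.} 79, 551--563.
\bibitem{BKW} Bardet, J.-M., Kengne, W. and Wintenberger, O. (2012). Multiple breaks detection in
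general causal time series using penalized quasi-likelihood. {\it Electron. J. Stat.} 6, 435--477.
\bibitem{BW} Bardet, J.-M. and Wintenberger, O. (2009). Asymptotic normality of the quasi-maximum
likelihood estimator for multidimensional causal processes. {\it Ann. Statist.} 37, 2730--2759.
\bibitem{DVW} Dehling, H., Vogel, D. and Wendler, M. (2026). First versus full or first versus last:
U-statistic change-point tests under fixed and local alternatives. arXiv:2602.16789.
\bibitem{DVWW} Dehling, H., Vogel, D., Wendler, M. and Wied, D. (2017). Testing for changes in
Kendall's tau. {\it Econometric Theory} 33, 1352--1386.
\bibitem{DK1} Diop, M. L. and Kengne, W. (2021). A general procedure for change-point detection in
multivariate time series. arXiv:2104.13789.
\bibitem{DK2} Diop, M. L. and Kengne, W. (2021). Epidemic change-point detection in general causal
time series. arXiv:2105.13836.
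\bibitem{DoK} Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in
general Poisson autoregressive models. {\it Electron. J. Stat.} 9, 1267--1314.
\bibitem{God} Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation.
{\it Ann. Math. Statist.} 31, 1208--1211.
\bibitem{IT} Incl\'an, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective
detection of changes of variance. {\it J. Amer. Statist. Assoc.} 89, 913--923.
\bibitem{Ken} Kengne, W. C. (2011). Testing for parameter constancy in general causal time series
models. arXiv:1101.5960.
\bibitem{KL} Kokoszka, P. and Leipus, R. (2000). Change-point estimation in ARCH models.
{\it Bernoulli} 6, 513--539.
\bibitem{Lee} Lee, S., Ha, J., Na, O. and Na, S. (2003). The cusum test for parameter change in time
series models. {\it Scand. J. Statist.} 30, 781--796.
\bibitem{Li} Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression
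models. arXiv:2609.28462.
\bibitem{PKK} Ploberger, W., Kr\"amer, W. and Kontrus, K. (1989). A new test for structural stability
in the linear regression model. {\it J. Econometrics} 40, 307--318.
\end{thebibliography}
\end{document}
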